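# Online Multiclass Weak Learning from Binary Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multiclass boosting starts from weak learners that beat random guessing under every sequence of cost matrices. We ask how many binary weak learners it takes to build one of them. For $k$ labels, binary edge $\gamma$ and target edge $\eta$, the answer is

$$\Theta\left(\frac{\ln k}{\gamma}+\frac{\ln^2k}{\gamma^2\ln(k/\eta)}\right)$$

whenever $k\ge\ln^2(1/\gamma)$. Thus order $\gamma^{-1}\ln k$ learners are needed for any positive edge, and an edge of $1/\mathrm{poly}(k)$ costs as much as a strong learner. For fixed $k$ and small edges, the answer is exactly $2^{k-1}-1$, one learner for each way of splitting the labels in two. This shortcut disappears if the cost matrix is revealed only after the prediction.

## 1 Introduction

*Boosting* is attractive because a weak learner should be much easier to build than a strong one. With two labels, a weak learner only has to beat a coin flip on weighted examples. With more labels it has to do more, and it is less clear how easy it is to build.

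In *multiclass classification*, Mukherjee and Schapire [17] judge weak learners by cost matrices. Their edge-over-random conditions are sufficient for boosting, though a fixed one need not be necessary. Jung, Goetz and Tewari [16] carried such a condition to the online setting, where the learner receives a cost matrix before each prediction. Later online boosters use the same assumption [1, 12], and other conditions are studied in [7, 8, 18]. On the question of where weak learners come from, Jung et al. derive them from agnostic multiclass learners. Brukhim et al. [9] study how accurate such agnostic learners must be in the batch setting.

The usual way to obtain a multiclass learner is by *reduction to binary problems*, through one-vs-all, all-pairs or another output code [2, 11]. Jung et al. try this in their AdaOVA experiment, where $k$ one-vs-all trees form a single weak learner for their adaptive booster. Existing theory does not say whether such a group meets their weak learning condition. Error and regret reductions [4, 6] would need binary learners of small error or regret. Combinations of codes with boosting [15, 21] go all the way to a strong learner, which online takes $O(\gamma^{-2}\ln k)$ binary learners of edge $\gamma$. The lower bounds of [5, 16] likewise concern strong learners.

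A small example shows the difficulty. Let the label be a uniform pair of signs, with one learner for each sign, and let $z_i=\pm1$ record whether learner $i$ is correct. Suppose $(z_1,z_2)$ is independent of the label and has law $(1+2\gamma z_1+2\gamma z_2)/4$, where $\gamma\le1/4$. Each learner has edge above $\gamma$, even given the other's answer. Yet the pair of answers is independent of the product of the two signs, and a cost matrix can ask for exactly this product.

In this paper, we determine the number of binary weak learners needed to overcome this obstacle. We give a reduction (Algorithm 1) and a matching lower bound for all codes and all combining rules (Theorem 5), which together yield the formula in the abstract. We then show that multiclass weak learning is equivalent to weak learning of every dichotomy of the labels (Theorem 6). The resulting reduction (Algorithm 2) is exactly optimal when there are few labels. To our knowledge, these are the first lower bounds for reducing multiclass weak learning to binary weak learning.

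## 2 Preliminaries

The labels are $[k]=\{1,\dots,k\}$. Unless we speak of a binary learner, $k\ge3$. The edges $\gamma$ and $\eta$ lie in $(0,1/2]$. Constants in $O$, $\Omega$ and $\Theta$ are universal, and we do not optimize them.

### 2.1 Online weak learning condition

A *cost matrix* is a nonnegative $k\times k$ matrix with zero diagonal and rows summing to one. Round $t$ consists of an example $(x_t,y_t)$, a weight $w_t\in[0,1]$ and a cost matrix $C_t$. The learner sees $x_t$ and $C_t$, predicts $\hat y_t$, and then receives $y_t$ and $w_t$. These inputs may be chosen adaptively, but without access to the learner's coins for the current round.

**Definition 1. (Online weak learning condition [16])** A learner and an adversary satisfy the condition with parameters $(\delta,\gamma,S)$ if, for every $T$, for the examples of that adversary, and for all adaptively chosen weights and cost matrices,

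$$\sum_{t=1}^T w_tC_t[y_t,\hat y_t]\le\frac{1-\gamma}{k}\sum_{t=1}^Tw_t+S\tag{1}$$

with probability at least $1-\delta$. We call $\gamma$ the edge and $S$ the excess loss.

With two labels there is only one cost matrix. Write $v_t$ for the weights, and let $z_t=1$ for a correct prediction and $z_t=-1$ otherwise. Then (1) becomes the weighted condition of Beygelzimer, Kale and Luo [5], up to scaling of the edge:

$$\sum_{t=1}^Tv_t(z_t-\gamma)\ge-2S.\tag{2}$$

### 2.2 Reductions

A *dichotomy* is a map $\chi:[k]\to\{\pm1\}$. A *reduction* fixes dichotomies $\chi_1,\dots,\chi_N$, with $N\ge1$ and repetitions allowed. It keeps a binary learner $WL^i$ for each, and these learners use independent coins. In round $t$ it forwards $x_t$, collects their answers $\sigma_t\in\{\pm1\}^N$, and predicts $\hat y_t$. After receiving $y_t$ and $w_t$, it trains $WL^i$ on the label $\chi_i(y_t)$ with a weight $v_t^i\in[0,1]$. We write $z_t^i=\sigma_t[i]\chi_i(y_t)$.

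The reduction may use randomness, memory and unlimited computation. It has two restrictions. First, it does not inspect $x_t$. Second, $v_t^i$ may depend on anything it knows except $\sigma_t[i]$. The lower bounds in [5, 16] also rely on the second convention, since no noisy guesser satisfies (2) if only its mistakes receive weight. A reduction is *blind* if it looks at $C_t$ only after predicting.

**Definition 2. (Edge of a reduction)** A reduction *attains edge $\eta$* from binary edge $\gamma$ if for all $\delta$ and $S$ there is a finite $S'$ with the following property. Whenever the binary learners satisfy Definition 1 with $(\delta,\gamma,S)$ against an adversary, the reduction satisfies it with $((N+1)\delta,\eta,S')$. The smallest $N$ for which such a reduction exists is $N^*(k,\gamma,\eta)$.

Our bounds are stated in terms of

$$F(k,\gamma,\eta):=\frac{\ln k}{\gamma}+\frac{\ln^2k}{\gamma^2\ln(k/\eta)}.$$

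## 3 An optimal reduction

We first describe a reduction for an arbitrary code. We then choose its parameters and show that the resulting number of learners is optimal.

### 3.1 A general decisive vote (OnlineDV) algorithm

The reduction guesses uniformly unless the evidence for one label is overwhelming. Such rounds may be very rare. They still give a positive edge if they favor the true label sufficiently more often than any wrong one, and the weights enforce this.

Fix dichotomies $\xi_1,\dots,\xi_L$ such that any two labels differ on at least $\Delta\ge1$ of them. Each $\xi_b$ gets a *block* of $n$ learners. Given a positive integer $\tau$, the *verdict* of a block is $+1$ if its answers sum to at least $\tau$, $-1$ if they sum to at most $-\tau$, and $0$ otherwise.

The weights use the boost-by-majority potentials of Freund [13], in the online form of [5]. For a nondecreasing $h:\{\pm1\}^n\to\mathbb R$, let

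$$\phi_j(z_1,\dots,z_j)=\mathbb E\,h(z_1,\dots,z_j,Z_{j+1},\dots,Z_n),$$

where the $Z_i$ are independent signs of mean $\gamma$. Put $\bar h=\phi_0$ and $\partial_jh(z)=\frac12[\phi_j(z_{<j},1)-\phi_j(z_{<j},-1)]$. This number does not depend on $z_j$, and lies between $0$ and $(\max h-\min h)/2$. Since $\phi_j-\phi_{j-1}=\partial_jh(z)(z_j-\gamma)$, we have

$$h(z)=\bar h+\sum_{j=1}^n\partial_jh(z)\,(z_j-\gamma).\tag{3}$$

Let $g^+(z)=\mathbf 1(\sum_jz_j\ge\tau)$, $g^-(z)=\mathbf 1(\sum_jz_j\le-\tau)$ and $\alpha=\mathbb E\,g^+(Z)$. Fix a round and drop the index $t$. Let $z^b$ be the vector of correctness signs in block $b$, and put $g_b^\pm=g^\pm(z^b)$. For $l\ne y$, define

$$J_l=\{b:\xi_b(l)\ne\xi_b(y)\},\qquad\lambda_l=(2k)^{1/|J_l|},\qquad h_l=g^+-\lambda_lg^-.$$

The function $h_l$ is nondecreasing. With $J_{l,b}=\{b'\in J_l:b'<b\}$, set

$$V_b=\alpha^{b-1}\prod_{b'>b}g^+_{b'},\qquad V_{l,b}=\mathbf 1(b\in J_l)\prod_{b'\in J_{l,b}}(\lambda_lg^-_{b'})\prod_{b'\notin J_{l,b}\cup\{b\}}g^+_{b'}.$$

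Learner $j$ of block $b$ receives the weight

$$v^{b,j}=\frac{w}{4k}\Big(V_b\,\partial_jg^+(z^b)+\sum_{l\ne y}C[y,l]\,V_{l,b}\,\partial_jh_l(z^b)\Big).\tag{4}$$

This weight does not depend on the learner's own answer. It lies in $[0,1]$, because $V_b\,\partial_jg^+\le1/2$ and $V_{l,b}\,\partial_jh_l\le\lambda_l^{|J_l|}=2k$.

**Algorithm 1** Online Decisive Votes (OnlineDV). For $t=1,\dots,T$:

1. Forward $x_t$ to all $N=Ln$ learners and compute the $L$ verdicts.
2. If the verdicts equal $(\xi_1(l),\dots,\xi_L(l))$ for some $l$, predict $l$. Otherwise predict uniformly at random.
3. Receive $(y_t,w_t,C_t)$ and train the learners with the weights (4).

Our first result is proved in Appendix B.1.

**Theorem 3. (Edge of OnlineDV)** If $\frac{\ln(2k)}{2\gamma\Delta}\le\tau\le n$, then OnlineDV attains edge $\alpha^L/4$, with excess loss $S'=5NS+4\alpha^{-L}\ln(1/\delta)$.

### 3.2 Number of learners and its optimality

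We take a code with $L$ and $\Delta$ of order $\ln k$, and a threshold of order $1/\gamma$. When the target edge exceeds a fixed negative power of $k$, we simply boost and decode instead. The calculation is in Appendix B.2.

**Corollary 4. (Upper bound for $N$)** For all $k$, $\gamma$ and $\eta$, a blind reduction attains edge $\eta$ with $O(F(k,\gamma,\eta))$ learners.

Our main result is the matching lower bound.

**Theorem 5. (Lower bound for $N$)** Suppose a reduction attains edge $\eta$. If it is blind, or if $k\ge\ln^2(1/\gamma)$, then it uses $\Omega(F(k,\gamma,\eta))$ learners. In particular,

$$N^*(k,\gamma,\eta)=\Theta(F(k,\gamma,\eta))\qquad\text{for all }k\ge\ln^2(1/\gamma).$$

**Remark.** As $\eta\to0$, the bound stays at order $\gamma^{-1}\ln k$. With fewer learners no positive edge is possible, whatever excess loss is allowed. For $\eta=1/\mathrm{poly}(k)$ the bound has order $\gamma^{-2}\ln k$, which already suffices for a strong learner with error rate $k^{-16}$.

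The proof appears in Appendix C. We start from independent noisy answers and reweight their law so that they reveal almost nothing about some dichotomy $f$. Every learner keeps its edge, provided the posterior log-odds of $f$ react little to any one answer. We show that a random $f$ has this property on a large Hamming neighborhood of half of the cube.

The resulting answers are one-sided analogues of strong Santha–Vazirani sources [14, 20]. Reweighting a product law to defeat a given test is an idea of Reingold, Vadhan and Wigderson [19]. Random dichotomies were used against output codes by Daniely, Sabato and Shalev-Shwartz [10], to bound approximation error.

## 4 An exhaustive reduction

OnlineDV ignores the cost matrix when it predicts. When there are few labels, reading the matrix makes the number of learners independent of $\gamma$.

### 4.1 The all dichotomies (OnlineAD) algorithm

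Keep one learner for each of the $2^{k-1}-1$ nonconstant dichotomies, up to sign. The answer for $-\chi$ is the negated answer for $\chi$, and constant dichotomies are answered correctly without a learner. For a pair of labels $e=(l,l')$ with $l<l'$, let $\chi_e(r)=+1$ if $C_t[r,l]\le C_t[r,l']$, and $-1$ otherwise. This dichotomy tells which of the two labels is cheaper. Comparing pairs with weights equal to their cost differences follows the weighted all-pairs reduction [4].

**Algorithm 2** Online All Dichotomies (OnlineAD). For $t=1,\dots,T$:

1. Receive $C_t$ and forward $x_t$ to the learners.
2. Draw a uniform pair $e=(l,l')$. Predict $l$ if the answer for $\chi_e$ is $+1$, and $l'$ otherwise.
3. Receive $(y_t,w_t)$ and set $d_e=|C_t[y_t,l]-C_t[y_t,l']|$ for every pair $e$.
4. Train $WL^i$ with weight $v^i_t=\frac{w_t}{k-1}\sum_{e:\chi_e=\pm\chi_i}d_e$.

The following equivalence is proved in Appendix A. Appel et al. [3] prove a batch equivalence of similar flavor for a different multiclass condition.

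**Theorem 6. (Link between binary and multiclass weak learning conditions)** OnlineAD attains every edge $\eta<\gamma/(k-1)$. Conversely, one multiclass weak learner with edge $\gamma$ yields a binary weak learner for any given dichotomy, with any edge below $\gamma/2$.

### 4.2 Exact optimality and comparison to OnlineDV

OnlineAD may look wasteful, but none of its dichotomies can be dropped cheaply. The proof is in Appendix C.4.

**Theorem 7. (Cost of a missing dichotomy)** Let $Y$ be a set of $m$ labels, and let $f:Y\to\{\pm1\}$ be nonconstant. Suppose a reduction attains edge $\eta$, and none of its dichotomies restricts to $f$ or $-f$ on $Y$. Then the number $N_Y$ of its learners whose dichotomy is nonconstant on $Y$ satisfies

$$N_Y>\frac1{18m\gamma}\qquad\text{and}\qquad N_Y\ge\frac1{2592\,m^2\gamma^2\ln(6m^3/\eta)}.$$

A reduction with fewer than $2^{k-1}-1$ learners misses some dichotomy of $Y=[k]$. Theorems 6 and 7 therefore give the following.

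**Corollary 8. (Exact number of learners for few labels)** If $\gamma\le1/(9k2^k)$ and $\eta<\gamma/(k-1)$, then $N^*(k,\gamma,\eta)=2^{k-1}-1$.

For $k=3$, three learners thus suffice if the cost matrix arrives before the prediction, as in the protocol of [16]. By Theorem 5, $\Omega(1/\gamma)$ are needed if it arrives afterwards.

Theorem 7 also covers the standard codes, with $n$ learners per binary problem.

- **One-vs-all, $k\ge4$.** Split four labels into two pairs. Then $N_Y=4n$, so any positive edge requires $n>1/(288\gamma)$. For small $\gamma$, no rule can turn an arbitrary group of one weak learner per label into a multiclass weak learner.
- **All-pairs, $k\ge3$.** A pairwise learner is unconstrained on other labels, so we may complete its dichotomy as we like. Take $Y=\{1,2,3\}$ and let $f$ isolate label 1. Complete each pair inside $Y$ so that it isolates 2 or 3, and every other pair so that it is constant on $Y$. Then $N_Y=3n$, so $n>1/(162\gamma)$.

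**Remark.** The identical independent voters of earlier lower bounds [5, 16] cannot give these results. Consider one-vs-all with the prediction probabilities $p[l]=\frac1k(1+\frac12(\sigma[l]-\bar\sigma))$, where $\bar\sigma$ is the average answer. If every $z^i$ has mean exactly $\gamma$, each wrong label has probability $(1-\gamma/k)/k$, which is a positive edge. Also $p[y]-p[l]=(z^y+z^l)/(2k)$. So with arbitrary binary weak learners, weighting learners $y$ and $l$ favors the true label over a chosen rival $l$ by $\gamma/k$ on average. This is the form of the necessary and sufficient condition in [17]. The cost we have found is specific to the stronger condition (1).

Two questions remain open. The first concerns $k<\ln^2(1/\gamma)$ outside the range of Corollary 8. For $\eta<\gamma/(k-1)$, our bounds place $N^*$ within a factor $\mathrm{polylog}(1/\gamma)$ of $\min\{2^{k-1}-1,F\}$, and for larger $\eta$ we have not determined it. The second is whether Corollary 4 holds when each weight may depend only on earlier learners in a fixed order.

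## Appendix A. Link between binary and multiclass weak learning conditions

We begin with a standard inequality that passes from expected costs to realized costs.

**Lemma 9.** Let $X_t\in[0,1]$ be adapted to a filtration, with $m_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$, and let $\theta\in(0,1]$. With probability at least $1-\delta$, for all $T$,

$$\sum_{t\le T}X_t\le(1+\theta)\sum_{t\le T}m_t+\frac{\ln(1/\delta)}\theta.$$

*Proof.* By convexity, $\mathbb E[e^{\theta X_t}\mid\mathcal F_{t-1}]\le1+(e^\theta-1)m_t\le e^{\theta(1+\theta)m_t}$. Apply Ville's maximal inequality to the nonnegative supermartingale $\exp(\theta\sum_t X_t-\theta(1+\theta)\sum_t m_t)$. ∎

*Proof of Theorem 6.* Fix a round, and let $z_e$ be the correctness sign of the answer for $\chi_e$. The label chosen from $e=(l,l')$ costs $\frac12(C[y,l]+C[y,l'])-\frac12z_ed_e$. Averaging over pairs, the expected cost is

$$\frac1k-\frac1{k(k-1)}\sum_ez_ed_e.$$

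The pairs containing $y$ show that $\sum_ed_e\ge1$. The bound $d_e\le C[y,l]+C[y,l']$ shows that $\sum_ed_e\le k-1$, so the weights lie in $[0,1]$. Constant dichotomies have $z_e=1\ge\gamma$. Hence $w$ times the expected cost is at most

$$\frac wk\Big(1-\frac\gamma{k-1}\Big)-\frac1k\sum_iv^i(z^i-\gamma).$$

Sum over $t$, apply (2) to each learner, and apply Lemma 9 with $\theta=\gamma/(k-1)-\eta$. This gives edge $\eta$ with $S'=4NS/k+\ln(1/\delta)/\theta$.

For the converse, constant dichotomies are trivial. Otherwise let $A$ be the smaller side, and call it $+1$. Put $\mu=|A|/k$ and $u=\mu+\gamma(1-2\mu)/2\le1/2$. Give the multiclass learner the matrix whose row $r$ is uniform on the side opposite to $r$. If it predicts $l$, output a random sign with mean $(\mathbf 1(l\in A)-u)/(1-u)$. Given a binary weight $v$, train it with $w=v(1-\mu)$ if $y\in A$, and $w=v\mu$ otherwise. In both cases, substitution gives

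$$v\,\mathbb E[z\mid l]=\frac1{1-u}\Big(\frac{v\gamma}2-w\big(kC[y,l]-(1-\gamma)\big)\Big).$$

By (1), the sum over $t$ is at least $\frac\gamma2\sum_tv_t-2kS$. Lemma 9, applied to $v_t\mathbf 1(z_t=-1)$, gives any edge below $\gamma/2$. ∎

## Appendix B. Detailed discussion of OnlineDV

### B.1 Proof of Theorem 3

Let $U=\sum_{j\le n}Z_j$. For $u\ge0$ we have $\mathbb P(U=u)=\big(\frac{1+\gamma}{1-\gamma}\big)^u\,\mathbb P(U=-u)$. Hence

$$\alpha\ge e^{2\gamma\tau}\,\mathbb E g^-(Z)\ge\lambda_l\,\mathbb E g^-(Z),$$

that is, $\bar h_l\ge0$.

Fix a round, and let $I_l$ indicate that the verdicts match label $l$. Then

$$I_y=\prod_bg_b^+,\qquad I_l=\prod_{b\in J_l}g_b^-\prod_{b\notin J_l}g_b^+\quad(l\ne y).$$

Replacing one factor at a time gives

$$I_y-\alpha^L=\sum_bV_b(g_b^+-\alpha),\qquad I_y-2kI_l=\sum_bV_{l,b}\,h_l(z^b).$$

Add these identities and apply (3) in every block. Since $V_{l,b}\bar h_l\ge0$,

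$$2(I_y-kI_l)\ge\alpha^L+\sum_{b,j}\big(V_b\,\partial_jg^+(z^b)+V_{l,b}\,\partial_jh_l(z^b)\big)(z^b_j-\gamma).\tag{5}$$

The expected cost of the prediction is

$$\sum_lC[y,l]I_l+\frac{1-\sum_lI_l}k\le\frac1k-\frac1k\sum_{l\ne y}C[y,l](I_y-kI_l).$$

By (4) and (5), $w$ times this quantity is at most

$$\frac{1-\alpha^L/2}k\,w-2\sum_{b,j}v^{b,j}(z^b_j-\gamma).$$

Sum over $t$. By (2), the last term contributes at most $4NS$, with probability at least $1-N\delta$. Lemma 9 with $\theta=\alpha^L/4$ completes the proof. ∎

### B.2 Proof of Corollary 4

Let $L=\lceil16\ln k\rceil$. For $L$ uniformly random dichotomies, two given labels differ on fewer than $L/4$ of them with probability at most $e^{-L/8}\le k^{-2}$. So a code with $\Delta\ge L/4$ exists. Put $H=\ln(1/(4\eta))$.

**Case 1: $H\ge3L$.** Set

$$\tau=\lceil1/\gamma\rceil,\qquad q=\min\{\tau,\lfloor H/(3L)\rfloor\},\qquad r=\lceil\tau/q\rceil,\qquad n=4qr^2.$$

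Theorem 3 applies to these values. A sum $X$ of $4r^2$ fair signs has $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(X\ge r)\ge3/32>e^{-3}$, and a positive bias only increases this probability.

Splitting a block into $q$ groups of size $4r^2$ shows that $\alpha\ge e^{-3q}$. The edge is therefore at least $e^{-3qL}/4\ge\eta$. Moreover,

$$N=Ln\le\frac{16L\tau^2}q\le16L\tau+\frac{96L^2\tau^2}H.$$

This is $O(F)$, because $\ln(k/\eta)=H+\ln(4k)\le2H$.

**Case 2: $H<3L$.** Now $\ln(k/\eta)=O(\ln k)$, so $F=\Omega(\gamma^{-2}\ln k)$. Take $n=\lceil32/\gamma^2\rceil$. Compute the majority in each block, and predict a label that agrees with the most majorities.

Let $h(z)$ indicate that fewer than $L/8$ blocks have $\sum_jz^b_j\le0$. This is a nondecreasing function of all $N$ signs, and the prediction is correct when $h=1$. By Hoeffding's inequality and a union bound,

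$$1-\bar h\le2^L\big(e^{-n\gamma^2/2}\big)^{L/8}\le e^{-L}\le k^{-16}.$$

With weights $v^i=w\,\partial_ih(z)$, identity (3) gives

$$w\,\mathbf 1(\hat y\ne y)\le wk^{-16}-\sum_iv^i(z^i-\gamma).$$

Costs are at most $1$ and $k^{-16}\le1/(2k)$. By (2), the reduction attains edge $1/2$ with $S'=2NS$. ∎

## Appendix C. Proof of lower bounds

Throughout this appendix, we fix a reduction that attains an edge $\eta>0$.

### C.1 Hard distributions

**Lemma 10.** Let $Q$ be a finitely supported law of triples $(y,\sigma,C)$, and let $G\subseteq\{\pm1\}^N$. Assume:

(a) for each $i$, given $y$, $C$ and all other coordinates of $\sigma$, the probability that $\sigma[i]\ne\chi_i(y)$ is at most $1/(1+e^{3\gamma})$;

(b) $\mathbb E_Q[C[y,l]\mid\sigma]=1/k$ for all $l\in[k]$ and $\sigma\in G$.

If the reduction is blind, or $C$ is constant under $Q$, then $\eta\le Q(\sigma\notin G)$.

*Proof.* Draw $(y_t,\sigma_t,C_t)$ independently from $Q$, and set $x_t=(y_t,\sigma_t)$ and $w_t=1$. Let $S=1+4\ln(4N)/\gamma$. Learner $i$ answers $\sigma_t[i]$ until its running excess

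$$\sum_tv_t^i\Big(\mathbf 1(z_t^i=-1)-\frac{1-\gamma}2\Big)$$

first exceeds $S-1$. From then on it answers correctly. Its excess never exceeds $S$, so it satisfies (2) with certainty for every sequence of weights.

Consider the ideal run, with the same draws and coins, in which no learner switches. Condition on the past, the reduction's coins, $y_t$, $C_t$ and the other current answers. This determines $v_t^i$. By (a), the conditional error probability of learner $i$ is at most

$$\frac{1-\tanh(3\gamma/2)}2\le\frac{1-5\gamma/4}2,$$

where we used concavity and $\tanh(3/4)>5/8$. Apply Lemma 9 to each learner with $\theta=\gamma/4$ and failure probability $1/(4N)$. With probability at least $3/4$, no running excess ever exceeds $S-1$. On that event the ideal and actual runs coincide.

In the ideal run, $\hat y_t$ is determined by the past, the coins and $\sigma_t$. By (b), its expected cost given the past is at least $Q(\sigma\in G)/k$. Suppose $\eta>Q(\sigma\notin G)$. The strong law for bounded martingale differences then gives

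$$\sum_{t\le T}C_t[y_t,\hat y_t]-\frac{1-\eta}kT\to\infty\quad\text{almost surely}.$$

So for every $S'$ and large $T$, the actual run violates (1) at edge $\eta$ with probability above $1/2$. This contradicts Definition 2 with $\delta=1/(2N+2)$. ∎

We now set up the laws to which the lemma is applied. The true label lies in a set $Y$ of size $m$. Learners whose dichotomy is constant on $Y$ always answer correctly. They satisfy (a) and carry no information, so we delete their coordinates. From here on, $N$ counts only the remaining learners, which can only strengthen a lower bound.

Let $c_l=(\chi_1(l),\dots,\chi_N(l))$. For a parameter $a>0$ and $\sigma\in\mathbb R^N$, define

$$s_l(\sigma)=a\langle\sigma,c_l\rangle,\qquad\pi_\sigma(l)=\frac{e^{s_l(\sigma)}}{\sum_{r\in Y}e^{s_r(\sigma)}}\qquad(l\in Y).$$

We write $\pi_\sigma(g)$ for the mean of a function $g$ under $\pi_\sigma$. Let $\bar c$ be the average of the $c_l$ over $Y$. Jensen's inequality gives

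$$\pi_\sigma(l)\le\frac1m\,e^{a\langle\sigma,c_l-\bar c\rangle}.\tag{6}$$

Let $P(y,\sigma)\propto e^{s_y(\sigma)}$ on $Y\times\{\pm1\}^N$. Under $P$ the label is uniform. Given the label, the answers are independent with means $\chi_i(y)\tanh a$.

For a nonconstant $f:Y\to\{\pm1\}$, put

$$\Phi(s)=\ln\sum_{f(l)=1}e^{s_l}-\ln\sum_{f(l)=-1}e^{s_l},\qquad\Psi(\sigma)=\Phi(s(\sigma)).$$

Thus $\Psi$ is the posterior log-odds of $f(y)$ under $P$.

**Lemma 11.** Suppose $\psi:\{\pm1\}^N\to\mathbb R$ equals $\Psi$ on $G$, and changes by at most $4a-6\gamma$ when one coordinate is flipped. Then $\eta\le m\,e^{\|\psi\|_\infty}P(\sigma\notin G)$.

*Proof.* Extend $f$ to $[k]$ by giving each remaining label to the currently smaller side. The sizes $k_+$ and $k_-$ of the two sides then differ by a factor of at most $m$. Let row $r$ of $C$ be uniform on the side opposite to $r$, and let $\nu(r)$ be the size of that side. Define

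$$Q(y,\sigma)\propto\nu(y)\exp\big(s_y(\sigma)-f(y)\psi(\sigma)/2\big),\qquad y\in Y.$$

Correcting a wrong answer raises $s_y$ by $2a$ and changes $\psi/2$ by at most $2a-3\gamma$. This proves (a).

Let $Z_\pm$ be the two sums in the definition of $\Psi(\sigma)$. For $\sigma\in G$ we have $Z_+e^{-\psi/2}=Z_-e^{\psi/2}$, and so $Q(f(y)=1\mid\sigma)=k_-/k$. A label on the negative side costs $1/k_-$ if $f(y)=1$, and $0$ otherwise. Its expected cost is therefore $1/k$. The positive side is symmetric, which proves (b).

Finally, $Q\le me^{\|\psi\|_\infty}P$ pointwise. Apply Lemma 10. ∎

### C.2 Proof of Theorem 5 for blind reductions

Take $Y=[k]$ and $a=8\gamma$. We hide a label $j$ and charge only for predicting it. Put $\psi_j(\sigma)=-\ln(1-\min\{\pi_\sigma(j),2/5\})$ and

$$Q(j,y,\sigma)\propto\mathbf 1(y\ne j)\,e^{s_y(\sigma)+\psi_j(\sigma)}.$$

The cost matrix has $C[r,j]=1$ for all $r\ne j$, and its row $j$ is uniform off the diagonal.

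Where $\pi_\sigma(j)<2/5$, we have

$$\Big|\frac{\partial\psi_j}{\partial\sigma[i]}\Big|=\frac{a\,\pi_\sigma(j)\,|\chi_i(j)-\pi_\sigma(\chi_i)|}{1-\pi_\sigma(j)}\le2a\,\pi_\sigma(j)\le\frac{4a}5.$$

Elsewhere $\psi_j$ is constant. So a flip changes $\psi_j$ by at most $8a/5$, and correcting an answer multiplies $Q$ by at least $e^{2a/5}\ge e^{3\gamma}$. This is (a).

Let $G=\{\sigma:\max_j\pi_\sigma(j)\le2/5\}$. For $\sigma\in G$, summing over $y$ shows that $j$ is uniform given $\sigma$. This is (b). Since $1\le e^{\psi_j}\le5/3$, Lemma 10 gives $\eta\le\frac53P(\sigma\notin G)$.

Let $\Lambda=\ln(2k/5)\ge\frac17\ln k$. By (6), $\sigma\notin G$ requires $a\langle\sigma,c_j-\bar c\rangle>\Lambda$ for some $j$. The left side is at most $2aN$, so $\eta>0$ forces $N>\Lambda/(2a)$.

Under $P$ and given $y$, the same quantity is a sum of $N$ independent terms in $[-2a,2a]$, with mean at most $2a^2N$. If $N\le\Lambda/(4a^2)$, Hoeffding's inequality yields $\eta\le2k\exp(-\Lambda^2/(32a^2N))$. Hence

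$$N\ge\frac{\Lambda^2}{32a^2\ln(2k/\eta)}.$$

This also holds if $N>\Lambda/(4a^2)$, since $\Lambda\le\ln(2k/\eta)$. The two lower bounds give $N=\Omega(F)$. ∎

### C.3 Proof of Theorem 5 for general reductions

Take $Y=[k]$, $a=3\gamma$ and

$$R=\frac1{40}\ln\frac k{\ln(2N+2)}.$$

We show that if $R\ge3$, then

$$N>\frac R{18\gamma}\qquad\text{and}\qquad N\ge\frac{R^2}{96\gamma^2\ln(3k/\eta)}.\tag{7}$$

Both inequalities hold if $N>R/(36\gamma^2)$. So assume $a^2N\le R/4$.

**Step 1: choosing the dichotomy.** Put $\chi_0\equiv1$. For a dichotomy $f$ and $\sigma^0\in\{\pm1\}^N$, let

$$X(f,\sigma^0)=\sup\big\{|\pi_\sigma(f\chi_i)|:\ 0\le i\le N,\ \sigma\in\mathbb R^N,\ a\|\sigma-\sigma^0\|_1\le3R\big\}.$$

With $u=a(\sigma-\sigma^0)$, we can write

$$\pi_\sigma(f\chi_i)=\frac{\pi_{\sigma^0}\big(f\chi_i\,e^{\sum_ju_j\chi_j}\big)}{\pi_{\sigma^0}\big(e^{\sum_ju_j\chi_j}\big)}.$$

The denominator is at least $e^{-3R}$. Let $B_d$ be the maximum of $|\pi_{\sigma^0}(f\chi_{i_1}\cdots\chi_{i_d})|$ over indices in $\{0,\dots,N\}$. Expanding the exponential in the numerator gives

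$$X\le e^{3R}\sum_{d\ge0}\frac{(3R)^d}{d!}B_{d+1}.$$

Let $f$ be uniformly random. Then $B_{d+1}$ is a maximum of $2(N+1)^{d+1}$ Rademacher sums, each with coefficient norm $\|\pi_{\sigma^0}\|_2$. The expected maximum of $K$ such sums is at most that norm times $\sqrt{2\ln K}$. Using $\sqrt{d+1}\le2^d$, we obtain

$$\mathbb E_fX\le e^{9R}\,\|\pi_{\sigma^0}\|_2\sqrt{2\ln(2N+2)}.$$

Now let $\sigma^0$ be uniform too. By (6) and $\cosh x\le e^{x^2/2}$,

$$\mathbb E\|\pi_{\sigma^0}\|_2^2\le\frac{e^{8a^2N}}k\le\frac{e^{2R}}k.$$

Since $\ln(2N+2)/k=e^{-40R}$, it follows that $\mathbb EX\le\sqrt2e^{-10R}\le1/12$.

Fix an $f$ with $\mathbb E_{\sigma^0}X\le1/12$. By Markov's inequality, $G_0=\{\sigma^0:X(f,\sigma^0)\le1/6\}$ contains at least half of the cube. In particular, $f$ is nonconstant.

**Step 2: cutting off the log-odds.** Let $D(\sigma)=a\min_{\sigma^0\in G_0}\|\sigma-\sigma^0\|_1$ and $\mu=\pi_\sigma(f)$, so that $\Psi=\ln\frac{1+\mu}{1-\mu}$. At every real $\sigma$ with $D(\sigma)\le3R$, both $|\mu|$ and $|\pi_\sigma(f\chi_i)|$ are at most $1/6$. Therefore

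$$|\Psi|\le\frac12,\qquad\Big|\frac{\partial\Psi}{\partial\sigma[i]}\Big|=\frac{2a\,|\pi_\sigma(f\chi_i)-\mu\,\pi_\sigma(\chi_i)|}{1-\mu^2}\le\frac{3a}4.$$

On the cube, define

$$\kappa=\min\{1,\max\{0,2-D/R\}\},\qquad\psi=\kappa\Psi,\qquad G=\{D\le R\}.$$

Then $\psi=\Psi$ on $G$, and $\|\psi\|_\infty\le1/2$.

Consider two neighboring vertices. If $\kappa$ vanishes at both, so does $\psi$. Otherwise $D\le2R+2a\le3R$ on the segment between them. In that case $\Psi$ changes by at most $3a/2$ and $\kappa$ by at most $2a/R$. So $\psi$ changes by at most

$$\frac{3a}2+\frac aR\le2a=4a-6\gamma.$$

Lemma 11 now gives $\eta\le k\sqrt e\,P(\sigma\notin G)$.

**Step 3: concentration.** A vertex outside $G$ has Hamming distance more than $R/(2a)$ from $G_0$. Such a vertex exists because $\eta>0$. Hence $N>R/(6\gamma)$, which proves the first part of (7).

Let $\mathcal U$ be the uniform law on the cube and $d_H$ the Hamming distance. We use the standard inequality [22]

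$$\mathcal U(A)\cdot\mathcal U\big(d_H(\cdot,A)\ge r\big)\le e^{-r^2/N},$$

valid for every nonempty set $A$ and every $r\ge0$. It gives $\mathcal U(G^c)\le2\exp(-R^2/(4a^2N))$.

Given $y$, the density of $P$ with respect to $\mathcal U$ has second moment $(1+\tanh^2a)^N\le e^{a^2N}$. By Cauchy–Schwarz and $a^2N\le R/4$,

$$P(\sigma\notin G)\le\sqrt2\exp\Big(\frac{a^2N}2-\frac{R^2}{8a^2N}\Big)\le\sqrt2\exp\Big(-\frac{3R^2}{32a^2N}\Big).$$

Thus $\eta\le3k\exp(-R^2/(96\gamma^2N))$, which proves the second part of (7).

**Step 4: conclusion.** Let $k\ge\ln^2(1/\gamma)$. Since $F\le2\gamma^{-2}\ln k$, we may assume $N\le\gamma^{-2}\ln k$. Then

$$\ln(2N+2)\le\ln(4\ln k)+2\sqrt k.$$

So $R\ge\max\{3,\frac1{100}\ln k\}$ once $k$ exceeds a universal constant $k_0$, and (7) gives $N=\Omega(F)$. For $k\le k_0$ we have $1/\gamma\le e^{\sqrt{k_0}}$. Then $F$ is bounded by a universal constant, and the claim holds because the reduction has at least one learner. ∎

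### C.4 Proof of Theorem 7

Here $N=N_Y$. Take $a=9m\gamma$. Let $\tilde s_l$ be $s_l$ clipped to $[-\frac12,\frac12]$, and put

$$\psi=\Phi(\tilde s),\qquad G=\{\sigma:|s_l(\sigma)|\le1/2\text{ for all }l\in Y\}.$$

Then $\psi=\Psi$ on $G$, and $\|\psi\|_\infty\le1+\ln m$.

On the box $[-\frac12,\frac12]^Y$ we have $\partial\Phi/\partial s_l=f(l)\beta_l$, where $\beta_l\ge1/(em)$ and $\sum_l\beta_l=2$. Flipping $\sigma[i]$ from $-1$ to $1$ changes $\tilde s_l$ by $\chi_i(l)d_l$, for some $d_l\in[0,2a]$. Along the segment between the two clipped vectors, the derivative of $\Phi$ is

$$\sum_{l\in Y}f(l)\chi_i(l)\beta_ld_l.$$

Since $\chi_i\ne\pm f$ on $Y$, the product $f\chi_i$ takes both signs. The derivative is therefore at most $2a(2-\frac1{em})\le4a-6\gamma$ in absolute value. Lemma 11 gives $\eta\le em^2P(\sigma\notin G)$.

If $aN\le1/2$, then $G$ is the whole cube, contradicting $\eta>0$. So $N>1/(18m\gamma)$.

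Suppose next that $a^2N\le1/4$. Under $P$ and given $y$, each $s_l$ has mean at most $1/4$ in absolute value. Hoeffding's inequality gives $P(\sigma\notin G)\le2m\exp(-1/(32a^2N))$, and hence

$$N\ge\frac1{32a^2\ln(6m^3/\eta)}.$$

This inequality also holds when $a^2N>1/4$. Substituting $a=9m\gamma$ completes the proof. ∎
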